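# Beyond Incoherence: An Uncertainty Principle for Matrix Rank under Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshuffled tensor decomposition writes a tensor as a sum of low-rank matrices, each with its entries permuted in a different way. Its recovery theory assumes that a matrix of low rank in one arrangement has high rank in the others. We ask which matrices violate this assumption. For a random permutation $\pi$ of $n\times n$ entries, we prove that every matrix $A$ satisfies

$$\operatorname{rank}(A)\cdot\operatorname{rank}(\pi A)\ \ge\ (1-o(1))\cdot(\text{Hamming distance from }A\text{ to the constant matrices})$$

whenever both ranks are $\omega(\log n)$ and $o(n)$. No permutation achieves a better constant. The inequality follows from a structure theorem that holds for up to $n$ components, over any field, without incoherence. We then determine when one random key identifies *all* $N$-tuples of rank-$k$ components of coherence $\nu$. For $k\gg\log n$ and $\nu\gg1$, the threshold is sharp at $n=2(N-1)\nu k^2$. For fixed $N$ and centered components, nuclear norm minimization succeeds within logarithmic factors of this threshold.

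## Introduction

Latent convex tensor decomposition splits a tensor into components that have low rank in different unfoldings (Tomioka, Hayashi, and Kashima 2010). Li et al. (2020) replaced the unfoldings by arbitrary rearrangements of the entries, called reshufflings. They proved exact recovery under an incoherence condition, and used random reshufflings as a key for image steganography.

Their condition, however, is imposed on the key and the components together. It says nothing about components that fail it, or about whether one key can serve every message. Both issues lead to a basic question: *Which matrices have low rank in two different arrangements of their entries?*

There are two easy examples. A constant matrix has rank at most one in every arrangement. Also, $r$ rows of one arrangement and $r'$ rows of another share $rr'$ entries on average, and a matrix supported on these entries has ranks at most $r$ and $r'$.

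We prove that, for random reshufflings and all ranks $o(n)$, these examples and their versions with columns account for essentially everything. This gives an uncertainty principle with the optimal constant. It also shows that a low-rank reshuffled decomposition is always nearly unique, and it gives the threshold at which a single key stops identifying all incoherent components.

### Related Works

The product form of our inequality recalls the uncertainty principle of Donoho and Stark (1989). Chandrasekaran et al. (2011) proved a rank–sparsity uncertainty principle for two norms on tangent spaces, and Li et al. (2020) built on their method. Our inequality concerns the ranks themselves.

For mode unfoldings, Tomioka and Suzuki (2013) showed that mixtures with several components are not identifiable. Sharp demixing thresholds are known when components are rotated by Haar orthogonal maps (McCoy and Tropp 2014; Amelunxen et al. 2014). That model has neither of the two ambiguities above.

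The closest statement about permuted entries that we know is due to Tsakiris (2022). The rank of a *generic* rank-deficient matrix increases under every permutation of entries, except those generated by row permutations, column permutations and transposition. We treat *every* matrix, including those chosen after the permutation, and quantify the increase.

Our counting uses the linear algebra argument of Rónyai, Babai, and Ganapathy (2001). Describing a low-rank matrix by sparse row and column bases is an idea of Golovnev, Regev, and Weinstein (2017), extended to all fields by Alon et al. (2020). Their counts apply when both bases are sparse, which fails for our extremal matrices. Lemma 3 below is a weighted count without that hypothesis.

## Reshuffled Tensor Decomposition

### Formulation

Matrices are $n\times n$, and $M=n^2$. A *cell* is an element of $[n]^2$, and a *line* is a row or a column. We write $J=\mathbf 1\mathbf 1^\top$ for the all-ones matrix, $\|A\|_0$ for the number of nonzero entries, and $\|A\|$ for the spectral norm.

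Let $\Omega$ be the set of *positions* of a tensor with $M$ entries. A reshuffling $R$ is a bijection from cells to positions, and $R(A)$ is the resulting tensor. A *key* is a tuple $(R_1,\dots,R_N)$ with $2\le N\le n$. In a *random key*, the $R_i$ are independent and uniform. The Reshuffled-TD program of Li et al. is

$$\min\ \sum_{i=1}^N\|A_i\|_*\quad\text{s.t.}\quad \mathcal X=\sum_{i=1}^N R_i(A_i).\tag{1}$$

**Definition 1 (Relation).** A relation is a tuple $(D_1,\dots,D_N)$ with $\sum_iR_i(D_i)=0$. Its total rank is $\sum_i\operatorname{rank}D_i$.

**Remark 1:** Two decompositions of the same tensor differ by a relation. Low-rank relations therefore describe all the ambiguity of the model.

**Remark 2:** Conventional unfoldings obey no uncertainty principle of the kind we seek. A tensor $a\otimes b\otimes c\otimes d$ has rank one in every unfolding, although its entries can all be distinct.

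## Ambiguity under Reshuffling

**Problem 1 (Low-Rank Relations).** Describe all relations of small total rank for a random key.

**Theorem 1 (Structure of Relations).** For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ with the following property. Fix any field and let $n$ be sufficiently large. With probability at least $1-1/n$ over a random key, the following holds for every relation of total rank at most $\delta n$.

Let $c_i$ be the most frequent entry of $D_i$, and put

$$S_i=D_i-c_iJ,\qquad \rho_i=\operatorname{rank}S_i,\qquad \rho=\sum_i\rho_i,\qquad P=\sum_{i<j}\rho_i\rho_j .$$

Then $\sum_ic_i=0$, and:

(a) $\sum_i\|S_i\|_0\le(2+\varepsilon)P+C\rho\log n$.

(b) One can choose $\rho_i$ lines in each $S_i$ so that, in total, at most $\varepsilon P+C\rho\log n$ nonzero entries lie off the chosen lines.

In particular, take two decompositions of one tensor, each of total rank at most $r\le\delta n/2$. After constant shifts, they agree in all but $O(r^2+r\log n)$ entries. Nothing is assumed about singular values or singular vectors.

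For two components, write $\operatorname{dist}(A)=\min_c\|A-cJ\|_0$.

**Corollary 1 (Uncertainty Principle).** For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that, for large $n$, a uniformly random permutation $\pi$ of the cells has the following property with probability at least $1-1/n$. If $r=\operatorname{rank}A$ and $r'=\operatorname{rank}\pi A$ satisfy $r+r'\le\delta n$, then

$$\operatorname{dist}(A)\le(1+\varepsilon)\,rr'+C(r+r')\log n .$$

This is Theorem 1(a) for the relation $(A,-\pi A)$, where $\pi=R_2^{-1}R_1$. We use $\rho_1\le r+1$ and $\rho_2\le r'+1$, and enlarge $C$.

The next proposition shows that the constant $1$ is optimal for every permutation, and that it fails once the ranks are proportional to $n$. From here on, matrices are real. "With high probability" means with probability tending to one as $n\to\infty$.

**Proposition 1 (Sharpness).**

(a) For every $\pi$ and all $r,r'\le n$ with $rr'\le M/2$, some $A$ has $\operatorname{rank}A\le r$, $\operatorname{rank}\pi A\le r'$ and $\operatorname{dist}(A)=rr'$.

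(b) Fix $\alpha\in(0,1/2)$ and let $r=\lfloor\alpha n\rfloor$. For random $\pi$, with high probability some $A$ has both ranks at most $r$ and $\operatorname{dist}(A)=(1+\alpha/2+o(1))r^2$.

The proof of Theorem 1 first shows that each $D_i$ is nearly constant. It then shows that low-rank matrices have few possible supports away from their basis lines, too few for a random key to match them up. All proofs are in the supplementary material below.

## Exact Recovery with a Single Key

**Problem 2 (One Key for All Components).** When does one random key allow exact recovery of every tuple of incoherent components?

We use the coherence of Candès and Recht (2009), adjusted to remove the constant ambiguity.

**Definition 2 (Incoherent Components).** Let $A$ have rank $k$, column space $\mathcal U$ and row space $\mathcal V$. We write $A\in\mathcal C(k,\nu)$ if $\mathbf 1$ lies in neither space, and the orthogonal projectors onto $\mathcal U+\mathbb R\mathbf 1$ and $\mathcal V+\mathbb R\mathbf 1$ have all diagonal entries at most $\nu k/n$.

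**Theorem 2 (Sharp Threshold).** Fix $\varepsilon\in(0,1)$. Let $n\to\infty$ with $k/\log n\to\infty$ and $Nk^2/n\to0$, and put

$$\nu^*=\frac{n}{2(N-1)k^2}.$$

A random key has the following properties with high probability.

(a) If $\nu\le(1-\varepsilon)\nu^*$, every $(A_i)\in\mathcal C(k,\nu)^N$ is the only decomposition of $\sum_iR_i(A_i)$ of total rank at most $Nk$.

(b) If $\nu\ge(1+\varepsilon)\nu^*$, two distinct tuples $(A_i),(B_i)\in\mathcal C(k,\nu)^N$ give the same tensor. Moreover, $A_i$ and $B_i$ have the same singular values for every $i$.

Above the threshold, no decoder can recover the whole class. The tuples in (b) depend on the key. They are therefore compatible with the experiments of Li et al., in which the components are drawn at random.

We next turn to program (1). For a compact SVD $A=U\Sigma V^\top$, let $\mathbb T(A)$ be the space of all matrices $UW^\top+W'V^\top$. Define

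$$\mu_i(A)=\max_{j\ne i}\ \max\big\{\|R_j^{-1}R_i(Y)\|:\ Y\in\mathbb T(A),\ \|Y\|\le1\big\}.$$

Theorem 2 of Li et al. (2020) states that (1) recovers $(A_i)$ if $\max_i\mu_i(A_i)<1/(3N-2)$. We verify this condition uniformly. Call $A$ *centered* if its row and column sums vanish.

**Theorem 3 (Convex Recovery).** There are absolute constants $C,C'$ such that, with high probability, a random key satisfies

$$\mu_i(A)\le Ck\sqrt{\nu/n}\,\log^3n$$

for all $i,k,\nu$ and all centered $A\in\mathcal C(k,\nu)$. Hence (1) recovers all tuples of such components when $n\ge C'N^2\nu k^2\log^6n$.

## Conclusion

Under a random key, a low-rank relation consists of constants, entries where a few lines cross, and a small remainder. This yields an optimal uncertainty principle for rank and a sharp threshold for recovery with a single key.

Two questions remain open. The first is to construct an explicit permutation satisfying Corollary 1. The second is whether the convex program needs the extra factor $N$ and the logarithms in Theorem 3.

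## Supplementary Material

We use three standard facts.

**Tails.** A binomial or hypergeometric variable $X$ satisfies $\mathbb Ee^{\lambda X}\le\exp((e^\lambda-1)\mathbb EX)$ for all real $\lambda$. The hypergeometric case follows from Hoeffding (1963, Theorem 4). Hence, with probability at least $1-2e^{-z}$,

$$|X-\mathbb EX|\le C\big(\sqrt{z\,\mathbb EX}+z\big).\tag{2}$$

**Hits.** Reveal the images of cells under a random key one at a time. Suppose $o$ positions are occupied, $j$ of them by the current component. The next image *hits* an occupied position with conditional probability

$$(o-j)/(M-j)\le o/M.\tag{3}$$

**Expanders.** There are absolute constants $d,h>0$ such that $\Omega$ carries a graph of maximum degree at most $d$ in which each set $B$ with $|B|\le M/2$ has at least $h|B|$ outgoing edges (see Hoory, Linial, and Wigderson 2006).

### A. Proof of Theorem 1

Choose the constants in this order:

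$$C_1=160d/h,\qquad L=\lceil20/\varepsilon\rceil,\qquad \Lambda=\big(2\sqrt L\,e^{L+17}\big)^L,\qquad \eta=\frac1{8\Lambda}.$$

Then take $\delta>0$ with

$$2C_1\delta\le\eta^2,\qquad 32L\Lambda\delta\le1.\tag{4}$$

The first lemma is the argument of Rónyai, Babai, and Ganapathy.

**Lemma 1.** Let $f_1,\dots,f_m$ be polynomials, and suppose all products of $t$ of them lie in a linear space $V$. Then the vectors $(f_1(z),\dots,f_m(z))$ have at most $\dim V$ different supports of size $t$.

*Proof.* For each such support $E$, choose a point $z_E$ realizing it and put $g_E=\prod_{j\in E}f_j$. Then $g_E(z_{E'})\ne0$ exactly when $E=E'$. So the $g_E$ are linearly independent. ∎

#### Step 1: The components are nearly constant

**Lemma 2.** With probability at least $1-2^{-n}$, every relation of total rank at most $\delta n$ satisfies

$$\sum_ic_i=0,\qquad \rho\le2\delta n,\qquad \Big|\bigcup_iR_i(\operatorname{supp}S_i)\Big|\le2C_1\delta M.$$

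*Proof.* Put $r_0=\lfloor\delta n\rfloor$ and $v=2nr_0$. Partition the edges of the expander into $2d$ matchings. A tensor *splits* an edge if its values at the two ends differ.

Suppose a tensor differs from its most frequent value at $s$ positions. Its other level sets each have size at most $M/2$, so it splits at least $hs/2$ edges. It therefore splits at least $hs/(4d)$ edges of one matching.

Fix a matching, a set $G\subseteq[N]$, ranks $(r_i)$ with $\sum r_i\le r_0$, and an integer $t\ge20v$. We bound the probability that some relation with these ranks has a partial sum $\sum_{i\in G}R_i(D_i)$ splitting exactly $t$ edges of the matching.

We use random swaps, as in Vapnik and Chervonenkis (1971). Let $\sigma$ exchange the ends of each matching edge independently with probability $1/2$. Replacing $R_i$ by $\sigma R_i$ for $i\in G$ preserves the law of the key.

Condition on the $R_i$. Write each $D_i$ as a product of an $n\times r_i$ matrix and an $r_i\times n$ matrix. The entries of

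$$\mathcal Y=\sum_{i\in G}R_i(D_i),\qquad \mathcal Z=-\sum_{i\notin G}R_i(D_i)$$

are then quadratic polynomials in at most $v$ variables. A relation for the modified key is a solution of $\sigma\mathcal Y=\mathcal Z$. Note that $\sigma\mathcal Y$ and $\mathcal Y$ split the same matching edges.

Orient each matching edge as $(\omega,\omega')$, and consider the two polynomials

$$\mathcal Z_\omega-\mathcal Y_\omega,\qquad \mathcal Z_\omega-\mathcal Y_{\omega'}.$$

They do not depend on $\sigma$. At a solution, both vanish on an unsplit edge. On a split edge exactly one is nonzero, and its identity determines whether $\sigma$ swaps that edge.

The support of this list of polynomials thus has size $t$ and prescribes $t$ coin tosses. By Lemma 1, the probability is at most

$$\binom{v+2t}{v}2^{-t}\le\big(e(1+2t/v)\big)^v\,2^{-t}\le2^{-t/2}\le2^{-20nr_0}.$$

There are at most $2d\cdot2^N(N+1)^{r_0}M$ choices of the fixed data. So, with probability at least $1-2^{-n}$, every partial sum of every such relation equals a constant $c_G$ outside at most $80dv/h\le C_1\delta M$ positions.

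Since $3C_1\delta<1$, any three partial sums take their constant values at a common position. Thus $c_{G\cup\{i\}}=c_G+c_i$ for $i\notin G$, and $c_G=\sum_{i\in G}c_i$. Taking $G=[N]$ gives $\sum_ic_i=0$.

It also follows that each $\sum_{i\in G}R_i(S_i)$ has at most $C_1\delta M$ nonzero entries. For uniformly random $G$, this sum is nonzero at any given position of the union with probability at least $1/2$. Averaging over $G$ bounds the union.

Finally, $D_i=0$ implies $S_i=0$. Hence $\rho_i\le2\operatorname{rank}D_i$ for every $i$. ∎

#### Step 2: Counting supports

Let $S$ have rank $r$, where $1\le r\le n/L$. Make the following choices, breaking ties by a fixed rule.

- $H$ consists of the $Lr$ rows with the most nonzero entries.
- $I_0\subseteq H^c$ indexes a basis of the span of the rows outside $H$.
- $I_1\subseteq H$ extends $I_0$ to a basis of the whole row space.
- $K$ is a set of $|I_0|$ columns such that $S[I_0,K]$ is invertible.

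The *main lines* are the rows $I_1$ and the columns $K$. There are exactly $r$ of them.

Let $T$ be the set of nonzero cells in the rows $I_0\cup I_1$ or the columns $K$. Let $E$ be the set of all other nonzero cells. Each row outside $H$ has at most $\|S\|_0/(Lr)$ nonzero entries. Therefore

$$\#\{\text{nonzero cells off the main lines}\}\le\|S\|_0/L+|E|.\tag{5}$$

Let $\mathcal F_r$ be the set of pairs $(T,E)$ arising from matrices of rank $r$, with $\mathcal F_0=\{(\emptyset,\emptyset)\}$. These families do not depend on the key.

**Lemma 3.** For $x>0$ and $0<y\le1/8$,

$$\sum_{(T,E)\in\mathcal F_r}x^{|T|}y^{|E|}\le n^{(L+3)r}\exp\big(4rnx+16Lr^2y\big).$$

*Proof.* The case $r=0$ is trivial. Otherwise there are at most $(r+1)n^{(L+2)r}\le n^{(L+3)r}$ choices of $(H,I_0,I_1,K)$. Fix one. Also fix $T$, which is a subset of a known set of at most $2rn$ cells.

With $W=S[I_0,K]^{-1}$ and a suitable $Lr\times r$ matrix $W'$, we have

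$$S[H^c,:]=S[H^c,K]\;W\;S[I_0,:],\qquad S[H,:]=W'\,S[I_0\cup I_1,:].$$

Treat the $q\le2Lr^2$ entries of $W$ and $W'$ as free variables. Each entry of $S$ is homogeneous of degree one in these variables, and has degree at most two in the $|T|$ values on $T$. By Lemma 1, the number of possible sets $E$ of size $m$ is at most

$$\binom{q+m-1}{m}\binom{|T|+2m}{2m}\le\binom{q+m-1}{m}\,2^{|T|}4^m .$$

Summing with weights over $m$ and $T$ gives at most $(1+2x)^{2rn}(1-4y)^{-q}$. The lemma follows from $(1-4y)^{-1}\le e^{8y}$. ∎

#### Step 3: Most entries lie on main lines

By (4), Step 2 applies to each $S_i$ when $\rho\le2\delta n$. Let $(T_i,E_i)$ be the resulting pairs, and put $s_i=\|S_i\|_0$ and $s=\sum_is_i$.

**Lemma 4.** With probability $1-O(n^{-3})$, every relation of total rank at most $\delta n$ for which

$$s>\max\{2P/L,\ \rho\log n\}\tag{6}$$

satisfies $\sum_i|E_i|\le s/L$.

*Proof.* We bound the probability that Lemma 2 holds but this conclusion fails. In that event $(S_i)$ is a nonzero relation. Every occupied position is then the image of at least two nonzero cells. So at most $s/2$ positions are occupied, and $s_i\le s/2$ for each $i$.

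Fix the ranks $(\rho_i)$, with $\rho\le2\delta n$, and an integer $s$ satisfying (6). Relabel so that $\rho_1$ is largest, and put $\rho'=\rho-\rho_1\ge1$. Since $2P=\sum_i\rho_i(\rho-\rho_i)\ge\rho\rho'$, we have $s\ge\rho\rho'/L$.

Put $w=\min\{s/M,\,2C_1\delta\}$. Fix supports of total size $s$ and reveal their images one at a time. To come from such a relation, they must produce at least $s/2$ hits while at most $wM$ positions are occupied. By (3), this has probability at most $2^sw^{s/2}$.

Define

$$x_1=\min\Big\{\eta,\frac{s}{\rho n}\Big\},\qquad x_2=\dots=x_N=\min\Big\{\eta,\frac{s}{\rho' n}\Big\}.$$

Then $x_1\le x_2$ and $\sum_i\rho_inx_i\le2s$. By (4), $\eta^2\ge w$ and $\rho\le\eta n$. Hence

$$x_1x_2\ge\min\Big\{\eta^2,\ \frac{\eta s}{\rho n},\ \frac{s^2}{\rho\rho'M}\Big\}\ge\frac wL .$$

Since $s_1\le s/2$, it follows that

$$2^sw^{s/2}\le(2\sqrt L)^s(x_1x_2)^{s/2}\le(2\sqrt L)^s\prod_ix_i^{s_i}.$$

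If $\sum_i|E_i|>s/L$, we may multiply this bound by $\Lambda^{\sum_i|E_i|-s/L}\ge1$. Now sum over all such tuples $(T_i,E_i)$. Apply Lemma 3 with $y=\Lambda x_i\le1/8$, and use $16L\Lambda\rho_i\le n$. The total is at most

$$(2\sqrt L)^s\,\Lambda^{-s/L}\,n^{(L+3)\rho}\exp\Big(5\sum_i\rho_inx_i\Big)\le e^{-(L+17)s}\,e^{(L+3)s}\,e^{10s}=e^{-4s}.$$

The sum over $s>\rho\log n$ is at most $2n^{-4\rho}$. There are at most $N^\rho\le n^\rho$ rank profiles with total $\rho$. Summing over $\rho$ completes the proof. ∎

#### Step 4: Crossings of lines

Let $\Gamma_i$ be a fixed union of $\rho_i$ lines in component $i$, and put

$$Z=\sum_j\Big|R_j(\Gamma_j)\cap\bigcup_{i<j}R_i(\Gamma_i)\Big|.$$

Given $R_1,\dots,R_{j-1}$, the $j$th term is hypergeometric with mean at most $\rho_j\sum_{i<j}\rho_i$. Thus $\mathbb Ee^{Z/L}\le\exp((L^{-1}+L^{-2})P)$. By Markov's inequality,

$$Z\le(1+1/L)P+6L\rho\log n\tag{7}$$

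fails with probability at most $n^{-6\rho}$. For each $\rho\ge1$ there are at most $n^\rho(2n)^\rho$ choices of ranks and lines. So (7) holds for all of them with probability $1-O(n^{-3})$.

We now finish the proof. If (6) fails, both (a) and (b) are immediate. Otherwise, let $\Gamma_i$ be the union of the main lines of $S_i$, and call a nonzero cell *main* if it lies there. We count three kinds of nonzero cells.

- At most $2s/L$ are not main, by (5) and Lemma 4.
- At most $2Z$ main cells share a position with another main cell. Indeed, a position carrying $m\ge2$ main cells contributes at least $m-1\ge m/2$ to $Z$.
- The remaining main cells have distinct positions, each shared with a nonzero cell that is not main. There are at most $2s/L$ of them.

Hence $s\le2Z+4s/L$. Together with (7) and $L\ge20/\varepsilon$, this gives

$$s\le(2+\varepsilon)P+15L\rho\log n,$$

which is (a). The number of nonzero cells off the main lines is at most $2s/L\le\varepsilon P+30\rho\log n$, which is (b). ∎

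### B. Proof of Proposition 1

(a) Choose $r$ source rows and $r'$ target rows uniformly at random. On average, $rr'$ cells of the former are mapped into the latter. Take a choice with at least $rr'$ such cells, and let $A$ be the indicator of exactly $rr'$ of them.

(b) Put $j=\lfloor\alpha^2n/2\rfloor$. Let $Q$ be the set of cells in the first $r+j$ rows that $\pi$ maps into the first $r$ rows. By (2), with high probability each column contains $(\alpha+o(1))(r+j)>j$ cells of $Q$.

Take a $j\times(r+j)$ Vandermonde matrix with distinct nodes. Its kernel has dimension $r$. Any $j$ of its columns are independent, so every set of $j+1$ coordinates is the support of a kernel vector. By taking generic linear combinations, the same holds for every larger set.

Fill each column of $A$ with a kernel vector whose support is that column of $Q$. Both ranks are at most $r$. Also $\|A\|_0=(1+\alpha/2+o(1))r^2<M/2$, so $\operatorname{dist}(A)=\|A\|_0$. ∎

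### C. Proof of Theorem 2

Put $\Delta=2(N-1)k$ and $\theta=\nu k/n$, so that $\theta\Delta=\nu/\nu^*$.

#### Part (a)

Let $(B_i)$ be a decomposition of the same tensor with total rank at most $Nk$. The relation $D_i=A_i-B_i$ has total rank at most $2Nk=o(n)$. Apply Theorem 1 with $\varepsilon/2$.

Then $B_i=A_i'-S_i$, where $A_i'=A_i-c_iJ$. By Definition 2, $A_i'$ has rank $k$ if $c_i=0$, and rank $k+1$ otherwise.

Let $a_i$ be the dimension of the intersection of the column spaces of $A_i'$ and $S_i$. Define $b_i$ likewise for row spaces. Concatenating rank factorizations of $A_i'$ and $-S_i$ and applying Sylvester's inequality gives

$$\operatorname{rank}B_i\ge\operatorname{rank}A_i'+\rho_i-a_i-b_i.$$

The projector onto the first intersection has trace $a_i$. Its diagonal entries are at most $\theta$, and they vanish at the zero rows of $S_i$. The same argument applies to $b_i$. Thus $a_i+b_i\le\theta\ell_i$, where $\ell_i$ is the number of nonzero lines of $S_i$.

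Beyond the $\rho_i$ chosen lines, a nonzero entry adds at most one line if it lies on a chosen line, and at most two otherwise. Theorem 1 therefore gives

$$\sum_i\ell_i\le\rho+(1+\varepsilon/2)\,2P+2C\rho\log n.$$

Since $\rho\le N(2k+1)$, we have $2P\le(1-1/N)\rho^2\le(N-1)(2k+1)\rho$. Hence $\sum_i\ell_i\le(1+\varepsilon/2+o(1))\Delta\rho$.

As $\theta\Delta\le1-\varepsilon$, we obtain for large $n$

$$Nk\ \ge\ \sum_i\operatorname{rank}B_i\ \ge\ Nk+\#\{i:c_i\ne0\}+\varepsilon\rho/2 .$$

So all $c_i$ and $S_i$ vanish, and $B_i=A_i$ for every $i$.

#### Part (b)

In each component, call the first $k$ rows and the first $k$ columns *special lines*. A cell is *special* if it lies on exactly one special line. Every other line contains $k$ special cells, which form a *bundle*. Each component has $2(n-k)$ bundles, and they partition its special cells.

A *link* is a pair of special cells with the same image, subject to two conditions. No third special cell has that image. No other cell of their two bundles shares its image with another special cell. In particular, each bundle contains at most one linked cell.

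*Claim: with high probability, every special line contains $(1+o(1))\Delta$ linked cells.*

There are $2Nk=o(n)$ special lines. It suffices to treat one line $\ell$, say in component 1, with failure probability $O(n^{-2})$. Each estimate below holds with that probability, because $k/\log n\to\infty$.

First reveal the images of all special cells outside $\ell$, taking component 1 last. Call a bundle *spoiled* if one of its cells now shares its image with another revealed cell.

By (3), each step is a hit with conditional probability at most $2Nk/n$. By binomial domination, there are at most $8N^2k^2=o(Nn)$ hits, of which at most $8Nk^2=o(n)$ come from component 1. Each hit spoils at most two new bundles. So $o(Nn)$ bundles are spoiled in total, and $o(n)$ in component 1.

Let $Q$ be the union of the images of the unspoiled bundles in components $2,\dots,N$. These images are disjoint and have not been used by component 1. Hence $|Q|=(1-o(1))\Delta n$.

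Now reveal the $n-k$ special cells of $\ell$, which lie in distinct bundles. By (2), $(1+o(1))\Delta$ of them land in $Q$. The same estimate holds if we count only those whose own bundle is unspoiled.

Every linked cell of $\ell$ lands in $Q$. Conversely, a cell from an unspoiled bundle that lands in $Q$ is linked, unless another cell of $\ell$ lands in the image of the same target bundle.

While at most $2\Delta$ cells have landed in $Q$, a step repeats a target bundle with conditional probability at most $4\Delta k/M$. These probabilities sum to at most $4\Delta k/n=o(1)$. So there are $O(\log n)=o(\Delta)$ repeats, and each removes at most two candidates. This proves the claim.

Put $+1$ on one cell of each link and $-1$ on the other. This defines a relation $(S_i)$. Suppressing the index $i$ on vectors, we can write

$$S_i=\sum_{l=1}^k\big(e_lp_l^\top+q_le_l^\top\big).$$

The vectors $p_l$ have disjoint supports in $\{k+1,\dots,n\}$. Each has $(1+o(1))\Delta$ nonzero entries, all equal to $\pm1$. The same holds for the $q_l$. Define

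$$A_i=\tfrac12\sum_{l=1}^k(q_l+e_l)(p_l+e_l)^\top,\qquad B_i=\tfrac12\sum_{l=1}^k(q_l-e_l)(p_l-e_l)^\top .$$

Both have rank $k$, and $A_i-B_i=S_i\ne0$. The two tuples therefore give the same tensor. Negating the first $k$ rows and the first $k$ columns turns $A_i$ into $B_i$, so their singular values agree.

It remains to check coherence. Let $\Pi$ be the projector onto any of these row or column spaces. The space is spanned by sign vectors with disjoint supports, so $\Pi$ has diagonal entries at most $(1+o(1))/\Delta$.

The vector $(I-\Pi)\mathbf 1$ has entries in $[0,2]$, and equals $1$ outside $O(k\Delta)=o(n)$ coordinates. It is therefore nonzero, and adjoining it adds $O(1/n)$ to each diagonal entry of the projector. The resulting entries are at most $(1+o(1))/\Delta\le\theta$. Thus $A_i,B_i\in\mathcal C(k,\nu)$. ∎

### D. Proof of Theorem 3

Here $C$ denotes absolute constants. We pass from a discrepancy bound to a norm bound, in the spirit of Friedman, Kahn, and Szemerédi (1989).

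Fix $i\ne j$, and let $\pi=R_j^{-1}R_i$. Define the four-linear form

$$F(u,w,x,y)=\langle\pi(uw^\top),xy^\top\rangle-M^{-1}(\mathbf 1^\top u)(\mathbf 1^\top w)(\mathbf 1^\top x)(\mathbf 1^\top y).$$

**Indicator vectors.** Take nonempty sets $B_1,\dots,B_4\subseteq[n]$. Put $m=|B_2||B_3||B_4|$ and $b=\max\{|B_2|,|B_3|,|B_4|\}$. We claim that, with probability $1-O(n^{-5})$, all such sets satisfy

$$|F(1_{B_1},1_{B_2},1_{B_3},1_{B_4})|\le C\sqrt m\,\log n.\tag{8}$$

The left side is $|X-\mathbb EX|$, where $X$ counts the cells of $B_1\times B_2$ mapped into $B_3\times B_4$. This variable is hypergeometric with mean at most $m/n$.

If $m\ge n^2$, apply (2) with $z=4n$ to all $2^{4n}$ choices of sets. The deviation is at most $C(\sqrt m+n)\le 2C\sqrt m$.

If $m<n^2$, the mean is at most $\sqrt m$. It then suffices to bound $X$ from above, and we may take $B_1=[n]$. There are two cases.

- Suppose $b\le\sqrt m$. There are at most $n^{3b}$ triples with a given $b$. Applying (2) with $z=8b\log n$ gives $X\le C(\sqrt m+b\log n)$ for all of them.
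- Suppose $b>\sqrt m$. By (2) and a union bound, each source line sends at most $C\log n$ cells to each target line. Fixing any two of the source column, target row and target column thus leaves at most $C\log n$ cells. Hence $X\le C(m/b)\log n$.

This proves (8).

**General vectors.** A nonnegative vector $w$ equals $\int_0^\infty1_{\{w>t\}}\,dt$. If $w^*$ is its decreasing rearrangement, then

$$\int_0^\infty\sqrt{|\{w>t\}|}\,dt=\sum_lw_l^*\big(\sqrt l-\sqrt{l-1}\big)\le\sqrt{1+\log n}\,\|w\|_2 .$$

Split all four vectors into positive and negative parts and integrate (8). This gives

$$|F(u,w,x,y)|\le C\log^{5/2}n\;\|u\|_\infty\|w\|_2\|x\|_2\|y\|_2.\tag{9}$$

With high probability, (9) and its version with the roles of $u$ and $w$ exchanged hold for all pairs $i\ne j$.

**Tangent spaces.** Let $A=U\Sigma V^\top\in\mathcal C(k,\nu)$ be centered. Then $\mathbf 1^\top U=0$, and each row of $U$ has squared norm at most $\nu k/n$. The same holds for $V$.

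Any $Y\in\mathbb T(A)$ with $\|Y\|\le1$ equals $UW^\top+W'V^\top$, where $W=Y^\top U$ and $W'=(I-UU^\top)YV$. Both have Frobenius norm at most $\sqrt k$.

Let $g\in\mathbb R^k$ be standard Gaussian, and let $x,y$ be unit vectors. By (9) and Cauchy–Schwarz,

$$\begin{aligned}
|\langle\pi(UW^\top),xy^\top\rangle|&=|\mathbb E\,F(Ug,Wg,x,y)|\\
&\le C\log^{5/2}n\,\big(\mathbb E\|Ug\|_\infty^2\big)^{1/2}\,\|W\|_F\\
&\le Ck\sqrt{\nu/n}\,\log^3n .
\end{aligned}$$

The last step uses $\mathbb E\|Ug\|_\infty^2\le C(\nu k/n)\log n$. The term $W'V^\top$ is bounded in the same way. This proves the bound on $\mu_i(A)$, and the recovery statement follows from the theorem of Li et al. quoted above. ∎
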